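# Combinatorial Pure Exploration with Distributional Rewards When Only Totals Are Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration over a family of subsets of $m$ independent arms. Pulling a subset reveals only the sum of its arms, and its reward depends on the full distribution of that sum. We prove that $m^{O(1/\epsilon^2)}\log(1/\delta)$ pulls suffice to learn all these distributions, of which there may be exponentially many, within Kolmogorov–Smirnov distance $\epsilon$. Nothing is assumed about the family or about the distributions of the arms, and the exponent is optimal up to a constant factor. In particular, for every fixed accuracy, polynomially many pulls find a subset with a near-best quantile. For self-decomposable arms the cost is also polynomial in $1/\epsilon$. For dependent arms, or for rewards that are only Lipschitz in total variation, it is exponential in $m$.

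## 1 Introduction

In a pure exploration game, a player samples unknown distributions and then names the best one. Wang and Chen (2021) let a reward function $H$ of the entire distribution decide which is best. They treat functions that are Lipschitz in the distance between means ($\Lambda_M$), the Kolmogorov–Smirnov distance ($\Lambda_K$) or the total variation distance ($\Lambda_{TV}$). Their algorithms sample every candidate. They close by asking about the combinatorial problem, for example finding the set of arms whose random reward has the largest $\tau$-quantile.

Route selection is a typical instance. The delay of a route is the sum of the delays of its links, a probe measures only that sum, and we want the route with the best 95th percentile. There are too many routes to probe them all.

If every pull revealed the outcomes of all arms, the DKW inequality and a union bound would answer the question. We keep the feedback of the original game, in which a pull returns one sample from the chosen candidate, and we take that sample to be the sum of its arms. Put
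$$\Gamma(m,\epsilon)=\epsilon^{-2}\log(2+m\epsilon^2).$$
We obtain the following worst-case sample complexities for accuracy $\epsilon$ and error probability $\delta$.

| Distance | Arms | Number of pulls | Theorem |
|---|---|---|---|
| $\Lambda_K$ | independent, otherwise arbitrary | $e^{\Theta(\Gamma(m,\epsilon))}\log(1/\delta)$ for $m^{-1/2}\le\epsilon\le 1/100$ | 1, 3 |
| $\Lambda_K$ | independent, self-decomposable | $(m/\epsilon)^{O(1)}\log(1/\delta)$ | 2 |
| $\Lambda_K$ | dependent | $2^{\Omega(m)}$ at constant $\epsilon$ | 4 |
| $\Lambda_{TV}$ | independent, integer-valued, bounded variance | $2^{\Omega(m)}$ at constant $\epsilon$ | 5 |

The first row is the main result. Like the DKW inequality, it involves no range, moment, lattice or smoothness parameter. Our bounds concern samples only, and we make no claim about running time.

The problem differs from its version for means in three ways. First, the characteristic function of a sum is a product whose factors can vanish, so one arm can hide all information about another at some frequencies. Second, the phase of a product is observed only modulo $2\pi$, so linear regression on logarithms is not available. Third, a distribution can be spread over arbitrarily many scales, and Fourier inversion incurs an error at each one. The third obstacle is the hardest. We remove it with a scale-free inequality for convolution exponentials (Lemma 4).

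### 1.1 Related works

Without combinatorial structure, distributional rewards have been studied by Tran-Thanh and Yu (2014), Szörényi et al. (2015) and Wang and Chen (2021). Applied to our problem, these methods pay for every feasible set.

Combinatorial bandits with nonlinear or risk-aware objectives are usually studied with the outcomes of individual arms observed (Chen et al., 2016; Ayyagari and Dukkipati, 2021; Zhuo and Nagarajan, 2026; Harada et al., 2026). The closest work with our feedback is Du et al. (2021), where the reward is a function of the arms' means. Saux and Maillard (2022) allow risk measures but assume that the risk is linear in the action. Han et al. (2021) prove exponential lower bounds for non-polynomial link functions against an adversary. Theorem 4 is in the same spirit.

Network tomography recovers link distributions from path measurements under identifiability conditions or mixture models (Chen et al., 2007; Thoppe, 2012). The first of these papers also uses products of characteristic functions. In our setting the arms need not be identifiable. We know of no earlier bound for arbitrary arm distributions that avoids sampling every set.

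Our proofs borrow several ideas.

- Definition 1 is a form of the eluder dimension (Russo and Van Roy, 2013).
- Lemma 1 is the classical count of subset sums. Its use to bound a number of scales is due to Goemans (see Radzik, 1992).
- Lemmas 2 and 3 are versions of the smoothing and Kolmogorov–Rogozin inequalities (Feller, 1971; Esseen, 1968). The level-set argument follows Halász (1977).
- The polynomial in Theorem 1 is of the type used by Frankl and Wilson (1981).
- The random product in Lemma 4 is inspired by Campbell (2019). Other scale-free estimates for convolutions appear in Arak and Zaitsev (1988).
- Theorem 3 builds on the classical examples showing that convolution has no cancellation law (Feller, 1971, XV.2a).

## 2 Preliminaries

### 2.1 Models and definitions

There are $m\ge2$ arms and a known family $\mathcal S$ of nonempty subsets of $[m]$. An *instance* is a tuple $D=(D_1,\dots,D_m)$ of probability distributions on $\mathbb R$. For $S\subseteq[m]$, let $D_S$ be the law of $\sum_{a\in S}X_a$, where the $X_a\sim D_a$ are independent. At each step the player pulls some $S\in\mathcal S$ and receives a fresh sample from $D_S$. Policies may be adaptive and randomized, and they stop almost surely.

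A set $S$ is *$\epsilon$-optimal* if $H(D_S)\ge\max_{S'\in\mathcal S}H(D_{S'})-\epsilon$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/8$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

**Assumption 1.** $|H(P)-H(P')|\le B\,\Lambda(P,P')$ for all distributions $P,P'$.

Here $\Lambda$ is one of three distances: $\Lambda_M$ is the absolute difference of the means, $\Lambda_K$ is the supremum distance between distribution functions, and $\Lambda_{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

For a finite complex measure $\nu$, write $\hat\nu(t)=\int e^{itx}\nu(dx)$ and let $\|\nu\|_1$ be its total variation norm. Define
$$\|\nu\|_K=\sup_{I\text{ an interval}}|\nu(I)|,\qquad [\nu]=\sqrt{\|\nu\|_K\|\nu\|_1}.$$
Then $\|\nu\|_K\le[\nu]$ and $\|\mu*\nu\|_K\le\|\mu\|_1\|\nu\|_K$. If $\Lambda_K(P,P')\le\eta$, then $[P-P']\le2\sqrt\eta$.

The concentration function is $Q(P,h)=\max_xP([x,x+h])$. It satisfies $Q(P,kh)\le kQ(P,h)$ for positive integers $k$.

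We smooth with the probability density
$$g(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4,\qquad g_T(x)=Tg(Tx).$$
It has variance $12$, and $g\ge1/(3\pi)$ on $[-\frac12,\frac12]$. Its transform equals $1-6t^2+6|t|^3$ for $|t|\le\frac12$ and $2(1-|t|)_+^3$ otherwise. Thus $\hat g$ is $C^2$, vanishes outside $(-1,1)$, and satisfies $(1-6t^2)_+\le\hat g(t)\le1$.

### 2.2 Example of applications

**Largest $\tau$-quantile.** Let $q_S(\tau)=\inf\{x:D_S((-\infty,x])\ge\tau\}$. Given $0<\tau<\tau+\epsilon<1$, the goal is a set $S$ with
$$q_S(\tau+\epsilon)\ge\max_{S'\in\mathcal S}q_{S'}(\tau).\tag{1}$$

**Closest to a target, or most likely to meet a deadline.** The rewards $H(P)=-\Lambda_K(P,G)$ and $H(P)=P((-\infty,x])$ satisfy Assumption 1 with $\Lambda_K$ and $B=1$.

## 3 Algorithmic framework

The algorithm keeps all instances that fit the data, and it samples a set on which two of them still disagree.

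**Algorithm 1.**

1. **Input:** a class $\mathcal D$ containing the true instance, and parameters $\delta$ and $0<\eta\le\epsilon$.
2. **Init:** $\mathcal V=\mathcal D$ and $n=\lceil2\eta^{-2}\log(2^{m+1}/\delta)\rceil$.
3. **While** there are $S\in\mathcal S$ and $D',D''\in\mathcal V$ with $\Lambda_K(D'_S,D''_S)>2\epsilon$:
   - Pull the first such $S$ exactly $n$ times, and let $E_S$ be the empirical distribution.
   - Delete from $\mathcal V$ every $D'$ with $\Lambda_K(D'_S,E_S)>\eta/2$.
4. **Return** a member $D^{\rm out}$ of $\mathcal V$, or any instance if $\mathcal V$ is empty.

The classes we use are Borel subsets of a Polish space, so these steps can be made universally measurable by the Jankov–von Neumann selection theorem.

**Definition 1.** An *$(\eta,\epsilon)$-chain* of length $\ell$ in $\mathcal D$ consists of sets $S_1,\dots,S_\ell$ and instances $D,D^1,\dots,D^\ell\in\mathcal D$ such that, for every $j$,
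$$\Lambda_K(D^j_{S_i},D_{S_i})\le\eta\ \text{ for all }i<j,\qquad \Lambda_K(D^j_{S_j},D_{S_j})>\epsilon .$$

**Proposition 1.** *Suppose every $(\eta,\epsilon)$-chain in $\mathcal D$ has length at most $M$. With probability at least $1-\delta$, Algorithm 1 stops within $Mn$ pulls and $\max_{S\in\mathcal S}\Lambda_K(D^{\rm out}_S,D_S)\le2\epsilon$.*

Aborting after $M$ rounds makes the bound on the number of pulls deterministic. This proposition and all lemmas are proved in Appendix A.

## 4 Sample Complexity for Different Types of $H$ Functions

### 4.1 The case with $\Lambda_M$

The mean of $D_S$ is linear in the indicator vector $\mathbf 1_S$. For bounded arms, least squares therefore estimates all these means with $\mathrm{poly}(m,1/\epsilon)\log(1/\delta)$ pulls (Soare et al., 2014; Du et al., 2021).

### 4.2 The case with $\Lambda_K$

#### 4.2.1 Arbitrary distributions

**Theorem 1.** *For every family $\mathcal S$ there is a policy that makes at most*
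$$e^{C\,\Gamma(m,\epsilon)}\log(1/\delta)\le m^{O(1/\epsilon^2)}\log(1/\delta)$$
*pulls and has the following guarantee. On every instance $D$, with probability at least $1-\delta$, it returns $D^{\rm out}$ with $\Lambda_K(D^{\rm out}_S,D_S)\le\epsilon$ for all $S\in\mathcal S$.*

The proof uses five lemmas. The first supplies relations with integer coefficients, which avoid any ambiguity of phase.

**Lemma 1.** *Let $N(p)=\lceil C_0p\log(2p)\rceil$, with $C_0$ large enough. In any sequence of $N(p)$ vectors from $\{-2,\dots,2\}^p$, some vector is a combination of earlier ones with coefficients in $\{0,\pm1\}$.*

The next two show that a disagreement is visible at a scale where few arms can have a small characteristic function.

**Lemma 2.** *If $\Lambda_K(P,P')>\epsilon$, then there is $T>0$ with*
$$\Lambda_K(P*g_T,P'*g_T)=\epsilon/4,\qquad \min\{Q(P,1/T),Q(P',1/T)\}\ge\epsilon/56 .$$

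**Lemma 3.** *Let $\psi(P,T)=\max_{|t|\le T}(1-|\hat P(t)|^2)$. If $Q(D_S,1/T)\ge\alpha$, then*
$$\frac1T\int_0^T|\hat D_S(t)|\,dt\ge\frac\alpha3,\qquad \sum_{a\in S}\psi(D_a,T)\le\frac{3456}{\alpha^2}.$$

The fourth is the main analytic step. Below, $e^{iG}$ is the exponential in the convolution algebra. The obvious bound on $\|\nu*e^{iG}\|_K$ grows exponentially with $\|G\|_1$, and we need polynomial growth.

**Lemma 4.** *(a) If $\nu,G$ are finite complex measures and $\hat G$ is real-valued, then*
$$\|\nu*e^{iG}\|_K\le C(1+\|G\|_1)^6\,[\nu].$$
*(b) If $\nu$ is a real signed measure, then $\frac1T\int_0^T|\hat\nu(t)|\,dt\le2[\nu]$ for every $T>0$.*

It lets us carry agreement from sampled sets to a new set. The sets may share a part $S^\circ$ whose characteristic function vanishes.

**Lemma 5.** *There is $C_1\ge1$ with the following property. Let $D,D'$ be instances, $T>0$ and $0<\kappa\le1$. Let $S_*,S_1,\dots,S_N$ all contain $S^\circ$, and suppose that:*

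1. *there are signs $\sigma_i=\pm1$ with $\sum_i\sigma_i=1$ and $\sum_i\sigma_i\mathbf 1_{S_i}=\mathbf 1_{S_*}$;*
2. *$|\hat D_{S\setminus S^\circ}|\ge\kappa$ and $|\hat D'_{S\setminus S^\circ}|\ge\kappa$ on $[-T,T]$ for each $S\in\{S_*,S_1,\dots,S_N\}$;*
3. *$\Lambda_K(D_{S_i},D'_{S_i})\le\eta$ for $1\le i\le N$.*

*Then both $\Lambda_K(D_{S_*}*g_T,D'_{S_*}*g_T)$ and $\frac1T\int_0^T|\hat D_{S_*}-\hat D'_{S_*}|$ are at most $(2N/\kappa)^{C_1}\sqrt\eta$.*

**Proof of Theorem 1.** Set
$$\alpha=\frac{\epsilon}{56},\qquad L=3456\Big(\frac{16}{\alpha}\Big)^2,\qquad d=\lceil12L\rceil,\qquad p=\sum_{l=0}^{d+1}\binom ml,$$
$$N=N(p),\qquad\kappa=e^{-L},\qquad\eta=(\epsilon/8)^2(2N/\kappa)^{-2C_1}.$$
Note that $\eta\le\alpha/32$. Since $m\le p\le(e+em/(d+1))^{d+1}$, each of $m,p,N,1/\alpha,1/\eta$ is at most $e^{O(\Gamma)}$.

We show that every $(\eta,\epsilon)$-chain has length $e^{O(\Gamma)}$. Proposition 1 then gives accuracy $2\epsilon$. This suffices because $\Gamma(m,\epsilon/2)\le4\Gamma(m,\epsilon)$.

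*Step 1: grouping by scale.* Fix a chain. Apply Lemma 2 to $D_{S_j}$ and $D^j_{S_j}$ to obtain $T_j$, and put $h_j=1/T_j$. Both laws have concentration at least $\alpha$ at scale $h_j$.

Go through the indices in order of non-increasing $h_j$. Add $j$ to the current group if $Q(D_{S_i},h_j)\ge\alpha/8$ for every $i$ already in it. Otherwise start a new group with $j$. Since $Q$ is monotone in the scale,
$$Q(D_{S_i},h_j)\ge\alpha/8\quad\text{whenever }i,j\text{ are in the same group}.\tag{2}$$

*Step 2: there are few groups.* Each group after the first is started because of a set $S$ and scales $h'<h$ with
$$Q(D_S,h)\ge\alpha,\qquad Q(D_S,h')<\alpha/8.$$
Here $h$ belongs to the previous group and $h'$ is the first scale of the new one. The resulting intervals $(h',h]$ are pairwise disjoint, and each has $h>2h'$.

Let $\tilde X_a$ be the difference of two independent samples from $D_a$, independently over $a$. Put $\tilde X_J=\sum_{a\in J}\tilde X_a$. Let $\mu$ be the sum of the laws of $|\tilde X_J|$ over all $J\subseteq[m]$ with $1\le|J|\le d$. Its total mass is at most $p$. We claim that each interval above satisfies
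$$\mu\big((h'/(2m),\,2h]\big)\ge\alpha^2/2.\tag{3}$$

Take an interval of length $h$ with $D_S$-mass at least $\alpha$. Two independent samples both fall in it, more than $h'$ apart, with probability at least $\alpha(\alpha-2Q(D_S,h'))$. Hence
$$\Pr[h'<|\tilde X_S|\le h]\ge3\alpha^2/4.$$

Let $J=\{a\in S:|\tilde X_a|>2h\}$. For $|x|>2h$, the average of $1-\cos tx$ over $t\in[0,1/h]$ is at least $1/2$. So $\Pr[a\in J]\le2\psi(D_a,1/h)$, and Lemma 3 gives $\mathbb E|J|\le2L$. By independence,
$$\Pr[|J|\ge d]\le(2L)^d/d!\le2^{-d}\le\alpha^2/4.$$

Suppose that $h'<|\tilde X_S|\le h$ and $|J|<d$. Either some $a\in S$ has $|\tilde X_a|\in(h'/(2m),2h]$, or $|\tilde X_S-\tilde X_J|\le h'/2$. In the second case $|\tilde X_J|\in(h'/2,2h]$. A union bound over subsets of size at most $d$ proves (3).

A point $x$ lies in $(h'/(2m),2h]$ only if $(h',h]$ meets $[x/2,2mx]$. At most $\log_2m+4$ of our disjoint intervals do so. Summing (3) shows that the number of groups is at most
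$$1+2p(\log_2m+4)/\alpha^2=e^{O(\Gamma)}.$$

*Step 3: every group has fewer than $N$ members.* Suppose a group has at least $N$ members, and list the first $N$ in the order of the chain. Map a set $S$ to
$$\Phi(S)=(\mathbf 1\{J\subseteq S\})_{|J|\le d+1}\in\{0,1\}^p.$$
By Lemma 1, some listed $j$ satisfies $\Phi(S_j)=\sum_i\sigma_i\Phi(S_i)$, where $i$ ranges over earlier members and $\sigma_i\in\{0,\pm1\}$. Therefore
$$q(\mathbf 1_{S_j})=\sum_i\sigma_i\,q(\mathbf 1_{S_i})\quad\text{for every polynomial }q\text{ of degree at most }d+1.\tag{4}$$

Write $T=T_j$ and $D'=D^j$. For each member $i\le j$, both $D_{S_i}$ and $D'_{S_i}$ have concentration at least $\alpha/16$ at scale $1/T$. For $i=j$ this follows from Lemma 2. For $i<j$ it follows from (2), since the two concentration functions differ by at most $2\eta$. By Lemma 3,
$$\sum_{a\in S_i}\psi(D_a,T)\le L,\qquad\sum_{a\in S_i}\psi(D'_a,T)\le L .$$

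Let $Z$ be the set of arms with $\psi(D_a,T)>1/2$ or $\psi(D'_a,T)>1/2$. Then $|S_i\cap Z|\le4L\le d$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we also have
$$|\hat D_{S_i\setminus Z}|\ge\kappa\quad\text{and}\quad|\hat D'_{S_i\setminus Z}|\ge\kappa\quad\text{on }[-T,T].$$

Put $S^\circ=S_j\cap Z$ and
$$q_0(x)=\prod_{a\in S^\circ}x_a\prod_{l=1}^{d-|S^\circ|}\Big(1-\frac1l\sum_{a\in Z\setminus S^\circ}x_a\Big).$$
This polynomial has degree at most $d$. On sets with $|S\cap Z|\le d$, it is the indicator of $S\cap Z=S^\circ$.

Let $I$ consist of the earlier members with $\sigma_i\ne0$ and $S_i\cap Z=S^\circ$. Applying (4) to $q_0$ and to each $x_aq_0$ gives
$$\sum_{i\in I}\sigma_i=1,\qquad\sum_{i\in I}\sigma_i\mathbf 1_{S_i}=\mathbf 1_{S_j}.$$
All hypotheses of Lemma 5 now hold, with $1\le|I|\le N$. It yields $\Lambda_K(D_{S_j}*g_T,D'_{S_j}*g_T)\le\epsilon/8$. But $T_j$ was chosen to make this distance $\epsilon/4$, a contradiction.

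Steps 2 and 3 bound the length of the chain by $e^{O(\Gamma)}$. ∎

**Corollary 1.** *Let $H$ satisfy Assumption 1 with $\Lambda_K$, and let $\epsilon\le B$. With probability at least $1-\delta$, an $\epsilon$-optimal set can be found with $m^{O(B^2/\epsilon^2)}\log(1/\delta)$ pulls. If the best set is unique and leads by an unknown gap $\Delta$, it can be identified with $m^{O(B^2/\Delta^2)}\log(1/\delta)$ pulls.*

**Proof.** For the first claim, use accuracy $\epsilon/(2B)$ in Theorem 1 and maximize $H(D^{\rm out}_S)$.

For the second, work in phases as in the racing framework. Phase $r$ uses accuracy $2^{-r}$ and error probability $\delta/(2r^2)$. Stop when one estimated reward leads by more than $2B2^{-r}$. If all phases are accurate, the answer is correct, and we stop no later than the first $r$ with $4B2^{-r}<\Delta$. ∎

#### 4.2.2 Self-decomposable distributions

A law $P$ is *self-decomposable* if, for each $b\in(0,1)$, $\hat P(t)$ equals $\hat P(bt)$ times a characteristic function. This nonparametric class contains the Gaussian, gamma, stable, log-normal and Pareto laws, with arbitrary locations and scales (Sato, 1999). We use only the following properties (Appendix B), which convolution preserves:
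$$|\hat P|\text{ is positive and non-increasing on }[0,\infty),\qquad|\hat P(2t)|\ge|\hat P(t)|^4.\tag{5}$$

**Theorem 2.** *If all arms are self-decomposable, then $(m/\epsilon)^C\log(1/\delta)$ pulls suffice for the guarantee of Theorem 1.*

**Proof.** Let $\mathcal D$ be the class of such instances. Put $\alpha=\epsilon/56$ and $\gamma=c\epsilon^2$, with $c$ so small that $\gamma\le\alpha/6$ and $4\gamma+3\gamma\log(3/\alpha)<\epsilon/4$. Put
$$L=\lceil16\log(1/\gamma)\rceil,\qquad\kappa=\tfrac12e^{-L-1},\qquad N=N(m+1).$$
Choose $\eta=(\epsilon/m)^{O(1)}$ so that $8\sqrt\eta\le\kappa$ and $(2N/\kappa)^{C_1}\sqrt\eta\le\gamma/2$. By Proposition 1, it suffices to bound the length of a chain by a polynomial.

Take $T_j$ from Lemma 2. Let $\theta_j$ be the largest $t\le T_j$ at which both $|\hat D_{S_j}(t)|$ and $|\hat D^j_{S_j}(t)|$ are at least $\gamma$. Lemma 3 gives $\theta_j/T_j+\gamma\ge\alpha/3$, so $\theta_j\ge\alpha T_j/6$.

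Let $\lambda_a=-\log|\hat D_a|$, and group the indices by the vector
$$\big(\lfloor m\min\{\lambda_a(4\theta_j),L+1\}\rfloor\big)_{a\in[m]}.$$
Each coordinate is monotone in $\theta_j$, so there are at most $m^2(L+1)+1$ groups.

By (5), $\sum_{a\in S_i}\lambda_a(4\theta_i)\le L$. If $i,j$ share a group, it follows that $\sum_{a\in S_i}\lambda_a(4\theta_j)\le L+1$. Thus $|\hat D_{S_i}|\ge2\kappa$ on $[0,4\theta_j]$. If also $i<j$, Lemma 4(b) gives a point of $[2\theta_j,4\theta_j]$ where $|\hat D_{S_i}-\hat D^j_{S_i}|\le8\sqrt\eta$. By monotonicity, $|\hat D^j_{S_i}|\ge\kappa$ on $[0,2\theta_j]$. For $i=j$ the same bound follows from (5).

Suppose a group has at least $N$ members. Lemma 1, applied to the vectors $(1,\mathbf 1_{S_i})$, gives a member $j$ to which Lemma 5 applies, with $S^\circ=\emptyset$ and any $T\le2\theta_j$. Both quantities in that lemma are then at most $\gamma/2$. If $T_j\le2\theta_j$, this contradicts the choice of $T_j$.

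Otherwise write $\theta=\theta_j$ and $\nu=D_{S_j}-D^j_{S_j}$. One of the two characteristic functions has modulus at most $\gamma$ on $[\theta,\infty)$. Some point of $[\theta,2\theta]$ has $|\hat\nu|\le\gamma$, so the other has modulus at most $2\gamma$ on $[2\theta,\infty)$. Fourier inversion gives
$$\frac\epsilon4\le\frac\gamma2+\frac2\pi\int_0^{T_j}|\hat\nu(t)|\,\Big|\hat g\Big(\frac t{T_j}\Big)-\hat g\Big(\frac t{2\theta}\Big)\Big|\frac{dt}t\le\frac\gamma2+3\gamma+3\gamma\log\frac3\alpha .$$
Here we bounded the difference of the kernels by $6t^2/(2\theta)^2$ on $[0,2\theta]$ and by $1$ beyond. This contradicts the choice of $\gamma$. So chains have length $O(m^3\log m\log(2/\epsilon))$. ∎

#### 4.2.3 A matching lower bound

All our lower bounds hide one exceptional set among sets with identical laws.

**Lemma 6.** *Let $|\mathcal S|\ge2$, and let $P_0,P_1$ be laws with $P_0/4\le P_1\le3P_0$. Suppose that in a base instance every set has law $P_0$. Suppose also that for each $S_*\in\mathcal S$ there is an instance in which $S_*$ has law $P_1$ and every other set has law $P_0$. If a policy outputs $S_*$ with probability at least $1-\delta$ in each of the latter instances, then its expected number of pulls in the base instance is at least $|\mathcal S|\log(1/\delta)/18$.*

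**Theorem 3.** *Let $m^{-1/2}\le\epsilon\le1/100$ and $H(P)=P((0,\infty))$. There is a family $\mathcal S$ on which finding an $\epsilon$-optimal set with probability $1-\delta$ requires $\frac1{18}e^{c\,\Gamma(m,\epsilon)}\log(1/\delta)$ expected pulls in the worst case. This holds even for integer-valued arms with second moments at most $36$.*

**Proof.** Form $k$ layers of $\lfloor m/k\rfloor$ arms. Let $\mathcal S$ consist of the sets with one arm from each layer. These are the routes through $k$ consecutive bundles of parallel links.

Let $\varphi$ be the $2\pi$-periodic function that equals $\hat g$ on $[-\pi,\pi]$. Its Fourier coefficients are $g(z)$, $z\in\mathbb Z$. So $R(z)=g(z)$ is a symmetric law on $\mathbb Z$ with characteristic function $\varphi$ and variance $12$.

For $r\in\{0,1\}$ put $R_r(z)=3g(z)\mathbf 1\{z\equiv r\bmod3\}$. Then
$$\hat R_r(t)=\sum_{l=0}^2e^{-2\pi ilr/3}\varphi(t+2\pi l/3).\tag{6}$$
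Because $2\pi/3>2$, the three terms have disjoint supports. In particular, $R_r$ has mass $1$ and $\varphi\hat R_r=\varphi^2$.

In the base instance every arm has law $R$, so every set has law $P_0=R^{*k}$. To single out $S_*$, give its first arm the law $\frac14R+\frac34R_1$ and its other arms the law $R_0$. Every other set still contains an arm with law $R$, so its characteristic function remains $\varphi^k$. By (6), the law of $S_*$ is
$$P_1=\tfrac14P_0+\tfrac34P_*,\qquad P_*(z)=3P_0(z)\mathbf 1\{z\equiv1\bmod3\}.$$

We now compute the gap. Let $\pi_0=P_0(0)$. By symmetry, $P_0((-\infty,0])=\frac12+\frac{\pi_0}2$, and
$$\pi_0=\frac1{2\pi}\int\hat g^k\ge\frac1{2\pi}\int(1-6kt^2)_+\,dt\ge\frac1{12\sqrt k}.$$

Let $w(z)$ be the Fourier coefficients of $\varphi(t)^k/(1+2\cos t)$, taken to be zero where $\varphi$ vanishes. This function is even and $C^2$, so $w$ is even and absolutely summable. We have $\sum_zw(z)=1/3$, $w(0)\ge\pi_0/3$, and $P_0(z)=w(z-1)+w(z)+w(z+1)$. Hence
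$$P_*((-\infty,0])=3\sum_{l\ge0}P_0(-2-3l)=3\sum_{z\le-1}w(z)=\tfrac12-\tfrac32w(0)\le\tfrac12-\tfrac{\pi_0}2 .$$

Take $k=\lfloor(100\epsilon)^{-2}\rfloor\ge1$. Then $\pi_0>8\epsilon$, and so
$$P_0((-\infty,0])>\tfrac12+4\epsilon,\qquad P_1((-\infty,0])<\tfrac12-2\epsilon.\tag{7}$$
Thus $S_*$ is the only $\epsilon$-optimal set. Finally, $\lfloor m/k\rfloor\ge10^4m\epsilon^2-1\ge2+m\epsilon^2$, so $|\mathcal S|\ge e^{c\Gamma}$. Lemma 6 completes the proof. ∎

Without combinatorial structure, Wang and Chen obtain the same bounds for $\Lambda_M$ and $\Lambda_K$. Theorem 3 shows that the two cases separate here. At $\epsilon=m^{-1/2}$ the cost for $\Lambda_K$ is already $2^{\Theta(m)}$.

#### 4.2.4 Dependent arms

**Theorem 4.** *Allow $(X_1,\dots,X_m)$ to have an arbitrary joint law. There are an absolute constant $\epsilon_0>0$, a reward that is $1$-Lipschitz in $\Lambda_K$, and a family $\mathcal S$ on which finding an $\epsilon_0$-optimal set requires $\frac1{18}e^{\lfloor m/2\rfloor/8}\log(1/\delta)$ expected pulls.*

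**Proof.** Use $k=\lfloor m/2\rfloor$ layers of two arms. Greedy packing and Hoeffding's inequality give at least $e^{k/8}$ sets, each with one arm per layer, any two of which differ in at least $k/4$ layers.

Let $f$ be the standard Cauchy density. In the base instance all arms equal $V/k$ for a single $V\sim f$, so every set has law $P_0=f$.

Since $g(x)/f(x)\le\frac38(1+x^2)\min\{1,16/x^2\}<7$, the function
$$f(x)f(x')+\tfrac1{100}\,g(x)g(x')\sin5x$$
is a probability density. Draw $(V,V')$ from it. Set the arms of $S_*$ equal to $V/k$ and all other arms equal to $V'/k$.

Any other set has total $(1-u)V+uV'$ with $1/4\le u\le1$. Its characteristic function is $e^{-|t|}$ plus a multiple of
$$\hat g(ut)\,\big[\hat g((1-u)t+5)-\hat g((1-u)t-5)\big].$$
The first factor vanishes for $|t|\ge4$ and the second for $|t|\le4$. So that set has law $P_0$.

The set $S_*$ has density $P_1(x)=f(x)+\frac1{100}g(x)\sin5x$, which differs from $P_0$ and does not depend on $m$. Apply Lemma 6 with $H=-\Lambda_K(\cdot,P_1)$ and $\epsilon_0=\Lambda_K(P_0,P_1)/2$. ∎

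### 4.3 The case with $\Lambda_{TV}$

**Theorem 5.** *There are a family $\mathcal S$ and a known target $G$ such that, for $H=-\Lambda_{TV}(\cdot,G)$ and every $\epsilon<1/2$, finding an $\epsilon$-optimal set requires $\frac1{18}2^{\lfloor m/2\rfloor}\log(1/\delta)$ expected pulls. This holds for independent integer-valued arms with second moments at most $36$.*

**Proof.** Use the construction of Theorem 3 with $k=\lfloor m/2\rfloor$ and $G=P_1$. The law $P_*$ is $P_0$ conditioned on an event of probability $1/3$. Hence $\Lambda_{TV}(P_0,P_1)=\frac34\cdot\frac23=\frac12$, and Lemma 6 applies. ∎

## 5 Applications of the Results

### 5.1 Selecting the set with the largest $\tau$-quantile

**Corollary 2.** *For every family and all independent arms, a set satisfying (1) can be found with probability $1-\delta$ using $e^{O(\Gamma(m,\epsilon))}\log(1/\delta)$ pulls. For $\tau=1/2$ and $m^{-1/2}\le\epsilon\le1/100$, the lower bound of Theorem 3 holds for this task.*

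**Proof.** Apply Theorem 1 with accuracy $\epsilon/2$. Let $q^{\rm out}$ denote the quantiles of the returned instance, and choose $S$ to maximize $q^{\rm out}_S(\tau+\epsilon/2)$. For every $S'\in\mathcal S$,
$$q_S(\tau+\epsilon)\ge q^{\rm out}_S(\tau+\epsilon/2)\ge q^{\rm out}_{S'}(\tau+\epsilon/2)\ge q_{S'}(\tau).$$
For the lower bound, (7) gives $q_{S_*}(1/2)\ge1$, while $q_S(1/2+\epsilon)\le0$ for all $S\ne S_*$. So only $S_*$ satisfies (1). ∎

This answers the quantile question of Wang and Chen for sums of independent arms, up to the constant in the exponent.

### 5.2 Selecting the set closest to a target distribution

Under $\Lambda_K$, Corollary 1 gives a cost that is polynomial in $m$ at every fixed accuracy. Algorithm 1 does not use $H$, so one run serves all targets, deadlines and quantile levels at once. Under $\Lambda_{TV}$, Theorem 5 rules out a polynomial bound.

## 6 Future Work

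Algorithm 1 searches over all instances that fit the data. It is open whether the guarantee of Theorem 1 can be achieved in time $m^{\mathrm{poly}(1/\epsilon)}$ for paths or matroids.

The constants in our exponents are large, and the lower bound concerns the worst family. Some families are much easier, such as those containing all singletons. It would be useful to find the parameter of $\mathcal S$ that determines its own sample complexity.

## References

- T. Arak and A. Zaitsev. Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* 174, 1988.
- S. Ayyagari and A. Dukkipati. Risk-aware algorithms for combinatorial semi-bandits. arXiv:2112.01141, 2021.
- E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.* 123, 2019.
- A. Chen, J. Cao and T. Bu. Network tomography: identifiability and Fourier domain estimation. arXiv:0712.3618, 2007.
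- W. Chen, W. Hu, F. Li, J. Li, Y. Liu and P. Lu. Combinatorial multi-armed bandit with general reward functions. *NIPS*, 2016.
- Y. Du, Y. Kuroki and W. Chen. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*, 2021.
- C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., 1971.
- P. Frankl and R. Wilson. Intersection theorems with geometric consequences. *Combinatorica* 1, 1981.
- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.
- Y. Han, Y. Wang and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.
- T. Harada, Y. Kawase and H. Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.
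- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17, 2016.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
- T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.
- K. Sato. *Lévy Processes and Infinitely Divisible Distributions*, 1999.
- P. Saux and O.-A. Maillard. Risk-aware linear bandits with convex loss. arXiv:2209.07154, 2022.
- M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NIPS*, 2014.
- B. Szörényi, R. Busa-Fekete, P. Weng and E. Hüllermeier. Qualitative multi-armed bandits: a quantile-based approach. *ICML*, 2015.
- G. Thoppe. Generalized network tomography. arXiv:1210.7911, 2012.
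- L. Tran-Thanh and J. Y. Yu. Functional bandits. arXiv:1405.2432, 2014.
- S. Wang and W. Chen. Pure exploration bandit problem with general reward functions depending on full distributions. arXiv, May 2021.
- Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

## A Proofs of Propositions and Lemmas

### A.1 Proof of Proposition 1

After a set is sampled, any two members of $\mathcal V$ agree on it within $\eta$, so it is never chosen again. We may therefore draw $n$ samples for every set in advance. By the DKW inequality, with probability at least $1-\delta$, all sets satisfy $\Lambda_K(E_S,D_S)\le\eta/2$.

On this event $D$ is never deleted, and each member of $\mathcal V$ is within $\eta$ of $D$ on all sets sampled so far. When the $j$-th set $S_j$ is chosen, one of $D',D''$ is more than $\epsilon$ from $D$ on $S_j$. Call it $D^j$. These sets and instances form a chain, so there are at most $M$ rounds. At termination both $D$ and $D^{\rm out}$ lie in $\mathcal V$, which gives the accuracy. ∎

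### A.2 Proof of Lemma 1

A sequence of $N$ such vectors has $2^N$ subsequences and at most $(4N+1)^p$ possible subsequence sums. For $N=N(p)$ and large $C_0$, two sums coincide. Cancel their common terms and solve for the remaining vector of largest index. ∎

### A.3 Proof of Lemma 2

Let $F,F'$ be the distribution functions, $\Delta=\Lambda_K(P,P')$, and $\vartheta(T)=\Lambda_K(P*g_T,P'*g_T)$. The function $\vartheta$ is continuous because $T\mapsto g_T$ is continuous in $L^1$.

As $T\to0$, we have $\Lambda_K(P*g_T,g_T)\le\int\min\{1,T|x|\}\,P(dx)\to0$, and likewise for $P'$. So $\vartheta(T)\to0$. As $T\to\infty$, convergence at the common continuity points of $F$ and $F'$ gives $\liminf\vartheta(T)\ge\Delta$. Hence $\vartheta(T)=\epsilon/4$ for some $T$.

Fix $0<\Delta'<\Delta$ and a point $x$ with $|F'(x)-F(x)|\ge\Delta'$. Put $Q=Q(P,14/T)$. If $F'(x)>F(x)$, monotonicity gives $F'-F\ge\Delta'-Q$ on $[x,x+14/T]$. Otherwise $F-F'\ge\Delta'-Q$ on $[x-14/T,x]$.

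The kernel $g_T$ puts mass at most $12/49<1/4$ outside $[-7/T,7/T]$. Evaluating the smoothed difference at the midpoint of the interval gives
$$\epsilon/4\ge\tfrac34\Delta'-Q-\tfrac14\Delta.$$
Letting $\Delta'\to\Delta$ yields $Q\ge\epsilon/4$, so $Q(P,1/T)\ge\epsilon/56$. The same argument applies to $P'$. ∎

### A.4 Proof of Lemma 3

Let $A=\frac1T\int_0^T|\hat D_S|$. By Fourier inversion, the density of $D_S*g_T$ is at most $TA/\pi$. At the midpoint of an interval of length $1/T$ and mass at least $\alpha$, it is at least $T\alpha/(3\pi)$. Thus $A\ge\alpha/3$.

Put
$$\psi_a(t)=1-|\hat D_a(t)|^2=\tfrac12\mathbb E|e^{it\tilde X_a}-1|^2,\qquad \varrho(t)=\Big(\sum_{a\in S}\psi_a(t)\Big)^{1/2}.$$
The functions $\varrho$ and $\sqrt{\psi_a}$ are continuous and even, and they vanish at $0$. They are subadditive by Minkowski's inequality. Also $|\hat D_S|\le e^{-\varrho^2/2}$.

Let $M=\max_{[0,T]}\varrho$, which we may assume is positive. For $u>0$ let $E_u=\{t\in[0,T]:\varrho(t)\le u\}$. For each integer $0\le l\le M/(3u)$, choose $t_l\in[0,T]$ with $\varrho(t_l)=3ul$. On $t_l+E_u$ we have $|\varrho-3ul|\le u$. These translates are therefore disjoint subsets of $[0,2T]$, so $|E_u|\le6Tu/M$. It follows that
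$$\frac\alpha3\le\frac1T\int_0^\infty|E_u|\,ue^{-u^2/2}\,du\le\frac8M ,$$
that is, $M\le24/\alpha$.

Finally, for $t\in[0,T]$, average the inequality $\psi_a(t)\le2\psi_a(s)+2\psi_a(t-s)$ over $s\in[0,T]$. This gives $\psi(D_a,T)\le\frac6T\int_0^T\psi_a$. Summing over $a\in S$ gives at most $6M^2\le3456/\alpha^2$. ∎

### A.5 Proof of Lemma 4

Let $b_u$ be the indicator function of $[0,u]$. Then
$$\|\nu*b_u\|_{L^2}^2\le\|\nu*b_u\|_{L^\infty}\|\nu*b_u\|_{L^1}\le u[\nu]^2.\tag{8}$$
For $u=1/T$ we have $|\hat b_u|^2\ge0.9u^2$ on $[-T,T]$. For real $\nu$, Plancherel's theorem then gives $\frac1T\int_0^T|\hat\nu|^2\le4[\nu]^2$, which implies (b).

For (a), we first treat measures whose support has few generators. We then write $e^{iG}$ exactly in terms of an average of such measures.

**Claim.** *Let $U$ be a complex measure supported on $\mathcal P=\{\sum_{k=1}^n z_ky_k:z_k\in\{0,\pm1\}\}$, where $y_1,\dots,y_n$ are arbitrary reals. If $|\hat U|\le1$ everywhere, then $\|\nu*U\|_K\le Cn^3[\nu]$.*

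*Proof of the claim.* Each atom $U(\{y\})$ is the mean value of $\hat U(t)e^{-ity}$, so it has modulus at most $1$. Thus $\|U\|_1\le3^n$. By Plancherel's theorem,
$$\|U*b_u\|_{L^2}^2\le u.\tag{9}$$

Let $r_u(x)=\min\{1,x_+/u\}$. Then $(\nu*U*r_u)(x)$ tends to $(\nu*U)((-\infty,x))$ as $u\to0$, and to $0$ as $u\to\infty$. We telescope over $u=2^j$. Call $j$ *active* if some difference of two points of $\mathcal P$ lies in $(2^j3^{-n},2^{j+1}]$.

*There are $O(n^3)$ active indices.* List the shells $(2^l,2^{l+1}]$ that contain a difference, and pick one difference from every second listed shell. Each picked number is more than twice the previous one, so none is a $\{0,\pm1\}$-combination of the smaller ones. Each has a coefficient vector in $\{-2,\dots,2\}^n$ with respect to $y_1,\dots,y_n$. By Lemma 1 there are $O(n\log 2n)$ listed shells. Each of them makes $O(n)$ indices active.

*A single index contributes at most $[\nu]/2$.* We have $r_u-r_{2u}=\frac1{2u}b_u*b_u$. By the Cauchy–Schwarz inequality, (8) and (9),
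$$|\nu*U*(r_u-r_{2u})|\le\frac1{2u}\|\nu*b_u\|_{L^2}\|U*b_u\|_{L^2}\le\frac{[\nu]}2 .$$

*A run of inactive indices contributes at most $4[\nu]$, however long it is.* For a run $j_1,\dots,j_2$, put $u=2^{j_1}$, $v=2^{j_2+1}$ and $f=\nu*(r_u-r_v)$. The contribution of the run is $\sum_{y\in\mathcal P}U(\{y\})f(x-y)$.

The function $r_u-r_v$ takes values in $[0,1]$, is supported on $[0,v]$, and has intervals as its superlevel sets. Hence
$$|f(z)|\le\|\nu\|_K,\qquad|f(z)|\le|\nu|([z-v,z]).$$
Moreover $f'=\nu*(b_u/u-b_v/v)$ almost everywhere, so $f$ is Lipschitz with constant $2\|\nu\|_K/u$.

Any two points of $\mathcal P$ are at distance at most $u3^{-n}$ or more than $v$. So $\mathcal P$ splits into clusters $\mathcal C$ of diameter at most $u3^{-n}$ that are more than $v$ apart. Choose a point $y_{\mathcal C}$ in each cluster. Replacing every $y$ by the chosen point of its cluster changes the contribution by at most
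$$\|U\|_1\cdot u3^{-n}\cdot 2\|\nu\|_K/u\le2[\nu].$$

It remains to bound $\sum_{\mathcal C}U(\mathcal C)f(x-y_{\mathcal C})$. The intervals $[x-y_{\mathcal C}-v,\,x-y_{\mathcal C}]$ are disjoint, so the two bounds on $f$ give
$$\sum_{\mathcal C}|f(x-y_{\mathcal C})|^2\le[\nu]^2 .$$
The function $U*b_v$ equals $U(\mathcal C)$ on $[\max\mathcal C,\min\mathcal C+v]$. These intervals are disjoint and have length at least $v/2$. By (9), $\sum_{\mathcal C}|U(\mathcal C)|^2\le2$. The Cauchy–Schwarz inequality bounds the remaining sum by $\sqrt2\,[\nu]$, as required.

Any finite range of indices consists of $O(n^3)$ active indices and $O(n^3)$ runs. Letting the range grow gives $|(\nu*U)((-\infty,x))|\le Cn^3[\nu]$ for all $x$. The measure of any interval is a limit of differences of two such values. This proves the claim.

*Proof of (a).* Let $\lambda=\|G\|_1$, which we may assume is positive, and let $n=\lceil(1+\lambda)^2\rceil$. Draw $Y$ from $|G|/\lambda$, and let $e^{i\Theta}$ be the value of $dG/d|G|$ at $Y$. Since $\hat G$ is real,
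$$\hat G(t)=\lambda\,\mathbb E\cos(tY+\Theta).$$

Take $n$ independent copies $(Y_k,\Theta_k)$, and let $U$ be the random measure with
$$\hat U(t)=\prod_{k=1}^n\Big(1+\frac{i\lambda}n\cos(tY_k+\Theta_k)\Big).$$
Its support has the form required by the claim, and $|\hat U|\le(1+\lambda^2/n^2)^{n/2}\le\sqrt e$. By independence, $\mathbb EU=(1+iG/n)^{*n}$, where $1$ is the unit of the convolution algebra.

This algebra is commutative and $\lambda/n\le1/4$. We therefore have the exact identity
$$e^{iG}=(\mathbb EU)*e^{W},\qquad W=iG-n\log(1+iG/n).$$
The power series for the logarithm gives $\|W\|_1\le\lambda^2/n\le1$. Consequently
$$\|\nu*e^{iG}\|_K\le e\,\mathbb E\|\nu*U\|_K\le Cn^3[\nu],$$
which proves (a). ∎

### A.6 Proof of Lemma 5

*Step 1: smooth functions of transforms.* For a bounded measurable function $\varphi$, define
$$\|\varphi\|_{(T)}=\sup_I\Big|\frac1{2\pi}\int\varphi(t)\,\hat g(t/T)\int_Ie^{-itx}\,dx\,dt\Big|,$$
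where $I$ ranges over bounded intervals. This quantity is subadditive and depends only on the values of $\varphi$ on $[-T,T]$. By Fourier inversion, $\|\hat\nu\|_{(T)}=\|\nu*g_T\|_K\le\|\nu\|_K$.

Let $\mu_1,\dots,\mu_7$ be complex measures with $\|\mu_k\|_1\le1$. Let $F$ be a smooth function on $\mathbb C^7=\mathbb R^{14}$ whose derivatives of order at most $22$ are bounded by $M$ on $\{\max_k|z_k|\le2\}$. We claim that
$$\|F(\hat\mu_1,\dots,\hat\mu_7)\,\hat\nu\|_{(T)}\le CM[\nu].\tag{10}$$

Multiply $F$ by a fixed smooth cutoff that is supported in this region and equals $1$ on the unit polydisc. On the unit polydisc we then have
$$F(z)=\int_{\mathbb C^7}\check F(\xi)\exp\Big(i\sum_k\mathrm{Re}(\bar\xi_kz_k)\Big)d\xi,\qquad|\check F(\xi)|\le CM(1+|\xi|)^{-22}.$$
The real function $\sum_k\mathrm{Re}(\bar\xi_k\hat\mu_k)$ is the transform of a measure $G_\xi$ with $\|G_\xi\|_1\le\sum_k|\xi_k|$. Apply Fubini's theorem for each bounded interval $I$, and then Lemma 4(a). The left side of (10) is at most $CM[\nu]\int_{\mathbb R^{14}}(1+|\xi|)^{-16}d\xi$, and this integral is finite.

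*Step 2: an exact identity.* We work on $[-T,T]$. For $i\in\{*,1,\dots,N\}$ put
$$\nu_i=D_{S_i}-D'_{S_i},\qquad u_i=\hat D_{S_i\setminus S^\circ},\qquad v_i=\hat D'_{S_i\setminus S^\circ},\qquad e_i=v_iu_1-u_iv_1 .$$
Since $\hat\nu_i=\hat D_{S^\circ}u_i-\hat D'_{S^\circ}v_i$, we have
$$\hat D'_{S^\circ}\,e_i=u_i\hat\nu_1-u_1\hat\nu_i.\tag{11}$$

We now express $e_*$ through $e_1,\dots,e_N$. Put
$$\rho_i=\frac{v_iu_1}{u_iv_1}=1+\frac{e_i}{u_iv_1},\qquad s=\frac1{4N}\sum_{i=1}^N|e_i|^2,\qquad s_0=\frac{\kappa^4}{400N^3}.$$
Hypothesis 1 gives $\rho_*=\prod_i\rho_i^{\sigma_i}$. The function $s$ is the transform of a measure of norm at most $1$.

Where $s\le s_0$, we have $|\rho_i-1|\le1/(10N)$ for $1\le i\le N$. The principal logarithms then satisfy $|\log\rho_i|\le1/(5N)$. It follows that $\log\rho_*=\sum_i\sigma_i\log\rho_i$ and $|\rho_*-1|\le1/4$. The function $\omega(\rho)=\log\rho/(\rho-1)$ is analytic and has no zeros on $|\rho-1|<1$. So, where $s\le s_0$,
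$$e_*=\sum_{i=1}^N\sigma_i\frac{u_*\,\omega(\rho_i)}{u_i\,\omega(\rho_*)}\,e_i .$$
Where $s>0$, we have trivially $e_*=\sum_i\frac{e_*\bar e_i}{4Ns}\,e_i$.

Fix a smooth function $\chi$ on $\mathbb C$ that equals $1$ on $|z|\le1/2$ and $0$ on $|z|\ge1$. Combining the two formulas gives $e_*=\sum_if_ie_i$ on all of $[-T,T]$, where
$$f_i=\chi(s/s_0)\,\sigma_i\frac{u_*\,\omega(\rho_i)}{u_i\,\omega(\rho_*)}+\frac{1-\chi(s/s_0)}{4Ns}\,e_*\bar e_i .$$
Each term is read as zero where its cutoff vanishes. Multiplying by $\hat D'_{S^\circ}$ and using (11) yields
$$\hat\nu_*=\frac{u_*}{u_1}\hat\nu_1-\sum_{i=1}^N\frac{f_iu_i}{u_1}\hat\nu_1+\sum_{i=1}^Nf_i\hat\nu_i.\tag{12}$$
We have not divided by the characteristic function of $S^\circ$ in either instance.

*Step 3: bounding the coefficients.* Each of the $2N+1$ coefficients in (12) is a function of the seven transforms $u_1,v_1,u_i,v_i,u_*,v_*,s$. We make two replacements, neither of which changes any value on $[-T,T]$.

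- Replace each reciprocal $1/z$ of a $u$ or a $v$ by $(1-\chi(z/\kappa))/z$. This is allowed by hypothesis 2.
- Replace $\omega$ and $1/\omega$ by fixed smooth compactly supported functions that agree with them on $|\rho-1|\le1/4$.

Each coefficient is now built from the seven variables by a bounded number of sums, products, conjugations and compositions. The functions being composed have derivatives of order at most $22$ bounded by $(2N/\kappa)^{O(1)}$. Hence (10) applies to each coefficient with $M=(2N/\kappa)^{O(1)}$.

By hypothesis 3, $[\nu_i]\le2\sqrt\eta$ for $1\le i\le N$. So (10) and (12) give
$$\|\nu_**g_T\|_K=\|\hat\nu_*\|_{(T)}\le(2N/\kappa)^{O(1)}\sqrt\eta,$$
which is the first conclusion. The coefficients in (12) are also bounded in modulus by $M$, so Lemma 4(b) gives the second. ∎

### A.7 Proof of Lemma 6

In the base instance, all sets but at most one are output with probability at most $1/2$. Fix such a set $S$, and let $N_S$ be its number of pulls. Compare the base instance with the instance that singles out $S$. They differ only on pulls of $S$, and $\mathrm{KL}(P_0\|P_1)\le\log4$.

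Apply the change-of-measure inequality to the event that $S$ is output. Since $\mathrm{kl}(x,y)\ge(1-x)\log\frac1{1-y}-\log2$ and $\delta\le1/8$, we get
$$\mathbb E_0[N_S]\log4\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta .$$
Thus $\mathbb E_0[N_S]\ge\frac19\log\frac1\delta$. Summing over at least $|\mathcal S|/2$ sets proves the lemma. ∎

## B Cited Results

**DKW inequality** (Massart, 1990). If $E$ is the empirical distribution of $n$ independent samples from any law $P$ on $\mathbb R$, then $\Pr[\Lambda_K(E,P)>x]\le2e^{-2nx^2}$ for all $x>0$.

**Change of measure** (Kaufmann et al., 2016, Lemma 1). Consider two bandit models in which action $S$ has mutually absolutely continuous laws $P_S$ and $P'_S$. For an almost surely finite stopping time and any event $\mathcal E$ determined by that time,
$$\sum_S\mathbb E[N_S]\,\mathrm{KL}(P_S\|P'_S)\ge\mathrm{kl}(\Pr[\mathcal E],\Pr{}'[\mathcal E]),$$
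where $\mathrm{kl}$ is the binary relative entropy.

**Self-decomposable laws** (Sato, 1999, Section 15). Every self-decomposable law $P$ is infinitely divisible. By the Lévy–Khintchine formula,
$$-\log|\hat P(t)|=\sigma^2t^2/2+\int(1-\cos tx)\,\Pi(dx)$$
for some $\sigma\ge0$ and some Lévy measure $\Pi$. This gives positivity in (5). The doubling bound follows from $1-\cos2x\le4(1-\cos x)$, and monotonicity follows directly from the definition.
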